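# A dimension-free order of convergence for Broyden rank reduction methods with small truncation errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large nonlinear systems; limited memory Broyden method; rank reduction; R-order of convergence; multi-step convergence

**AMS Classification:** 65H10; 65Y20; 90C53

**Abstract.** Ouarit, Souissi and Ziani proved that the dynamical Broyden rank reduction method converges locally and superlinearly if the discarded part of the update matrix is bounded by a multiple of the current step. Under the same hypotheses we prove that its R-order is at least $(3/2)^{1/(4p+1)}$, where $p$ is the number of stored updates. The error bound is explicit and independent of the number of unknowns. It needs no assumption on the rank or the singular value decay of the initial Jacobian error. An example of R-order $3^{1/(2p-2)}$ shows that the worst-case order under these hypotheses is $1+\Theta(1/p)$. We also weaken the condition on the discarded part. For convergent runs with bounded matrices and inverses, we bound the error after $4p+1$ steps without any such condition.

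## 1. Introduction

We are interested in solving

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

when $n$ is large. We work throughout with the classical assumptions (CA):

- $F$ is of class $C^1$ on an open convex set $\mathcal D$ that contains a root $x_*$,
- the matrix $A=F'(x_*)$ is invertible,
- there is $\gamma>0$ such that $\|F'(x)-A\|\le\gamma\|x-x_*\|$ on $\mathcal D$.

Unmarked norms are Euclidean or spectral. We write $e_k=x_k-x_*$ and $\beta=\|A^{-1}\|$. A sequence has R-order at least $\kappa>1$ if $\|e_k\|\le Cc^{\kappa^k}$ for some $C>0$ and $c\in(0,1)$.

Newton's method has order two, at the price of a new Jacobian in every iteration [1]. Broyden's method [2] replaces the Jacobian by a matrix $B_k$ and computes

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{2}$$

It then adds a rank-one term to $B_k$ so that $B_{k+1}s_k=y_k:=F(x_{k+1})-F(x_k)$. The method converges locally and q-superlinearly [3], but the storage needed for $Q_k=B_k-B_0$ grows with $k$. Limited memory methods [4, 5] keep $\operatorname{rank}Q_k\le p$ with $p\ll n$.

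The Broyden rank reduction (BRR) method of van de Rotten and Verduyn Lunel [5] removes the smallest singular value of $Q_k$ when the memory is full. The dynamical (DBRR) method of Ouarit, Souissi and Ziani [6] may remove several at once. Let $R_k$ be the part removed at iteration $k$, and let $P_k=s_ks_k^T/\|s_k\|^2$. Broyden's update of $B_k-R_k$ is then

$$B_{k+1}=B_k+\frac{F(x_{k+1})s_k^T}{\|s_k\|^2}-Z_k,\qquad Z_k=R_k(I-P_k). \tag{3}$$

Theorem 1 of [6] states that DBRR is locally superlinearly convergent under (CA) and

$$\|R_k\|\le\alpha\|s_k\|\quad\text{for all }k, \tag{4}$$

see also [5, 7]. That theorem gives no order of convergence, and the constants in its proof depend on $n$.

More is known without truncation. Gay [8] proved that Broyden's method is $2n$-step quadratically convergent, so its R-order is at least $2^{1/(2n)}$; see also O'Leary [9]. Mannel [10] replaced $2n$ by $2d$ when $n-d$ of the equations are affine and $B_0$ is chosen to match them. The multi-step result of [11] for a variant of Anderson acceleration also uses a number of steps of order $n$. Lin, Ye and Zhang [12] obtained explicit bounds $(C/\sqrt k)^k$ in terms of the Frobenius norm of the initial Jacobian error. In Hilbert space, Griewank [13] proved superlinear convergence when this error is compact. None of these results gives an order greater than one uniformly in $n$ without structural assumptions on the problem.

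We show that the hypotheses of [6] already imply such an order. Under (CA) and (4), with $x_0$ near $x_*$ and $B_0$ near $A$, we prove

$$\|e_{k+4p+1}\|\le C\|e_k\|^{3/2},$$

where $C$ depends only on $\alpha$, $\beta$ and $\gamma$. The resulting order $(3/2)^{1/(4p+1)}$ exceeds Gay's bound $2^{1/(2n)}$ whenever $n>4p$.

The proof uses the rank constraint as a source of information. Up to truncation errors, the sum of $2p+1$ consecutive updates is a difference of two matrices of rank at most $p$. Hence the corresponding steps, or the corresponding residuals, are almost linearly dependent. A quantitative form of Gay's induction turns this near dependence into a small error.

Section 2 contains this result under a hypothesis weaker than (4), together with two extensions. Section 3 constructs a problem showing that the dependence on $p$ is optimal, up to a constant factor in the logarithm of the order.

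## 2. The method and its order of convergence

We first recall the method of [6]. The choice $\varepsilon=0$ gives BRR.

**Algorithm 1.** *Choose $x_0$, $B_0$, an integer $p\ge2$ and $\varepsilon\ge0$, and set $m=0$. For $k=0,1,\dots$, as long as $F(x_k)\ne0$:*

1. *Compute $s_k$ and $x_{k+1}$ from (2).*
2. *If $m<p$, set $R_k=0$. Otherwise:*
   - *compute a singular value decomposition $Q_k=\sum_{i=1}^p\sigma_iu_iv_i^T$, with $\sigma_1\ge\dots\ge\sigma_p\ge0$;*
   - *let $q$ be the least index in $\{1,\dots,p-1\}$ with $\sigma_{q+1}<\varepsilon\sigma_1$, or $q=p-1$ if there is none;*
   - *set $R_k=\sum_{i>q}\sigma_iu_iv_i^T$ and $m=q$.*
3. *Compute $B_{k+1}$ from (3) and increase $m$ by one.*

The matrices $Q_k$ and $Z_k$ have rank at most $p$, and $Z_ks_k=0$. The proofs in this section do not depend on the rule that selects $q$. If the algorithm stops, we continue $\{x_k\}$ as a constant sequence and omit quotients with zero denominator.

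**Theorem 1.** *Let (CA) hold, and let $\alpha>0$ and $0<\tau\le2$. Suppose that at every iteration*

$$\|Z_k\|\le\alpha\|s_k\|^\tau. \tag{5}$$

*Put $\lambda=\max\{50\beta\gamma,\ (150\beta\alpha/\tau)^{1/\tau}\}$. Assume that*

$$\|A^{-1}B_0-I\|\le\tfrac1{20},\qquad\lambda\|e_0\|\le1, \tag{6}$$

*and that $\mathcal D$ contains the closed ball of center $x_*$ and radius $\|e_0\|$. Then Algorithm 1 is well defined, $\|e_{k+1}\|\le\|e_k\|/8$ for all $k$, and the following statements hold.*

*(i) For every $k\ge0$,*

$$\lambda\|e_{k+4p+1}\|\le4^{-p}\,(\lambda\|e_k\|)^{1+\tau/2}. \tag{7}$$

*Consequently*

$$\lambda\|e_k\|\le2^{-\frac{4p}{\tau}\left((1+\tau/2)^{\lfloor k/(4p+1)\rfloor}-1\right)}, \tag{8}$$

*and the R-order is at least $(1+\tau/2)^{1/(4p+1)}$.*

*(ii) The convergence is q-superlinear. More precisely,*

$$\sum_{k\ge0}\frac{\|e_{k+1}\|^2}{\|e_k\|^2}\le\frac p{64},\qquad\|e_k\|\le\Big(\frac p{64k}\Big)^{k/2}\|e_0\|\quad(k\ge1). \tag{9}$$

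Since $\|Z_k\|\le\|R_k\|$, condition (4) implies (5) with $\tau=1$. Part (ii) therefore contains the theorem of [6]. In this case part (i) guarantees $\lambda\|e_k\|\le2^{-L}$ after at most

$$(4p+1)\left\lceil\log_{3/2}\Big(1+\frac L{4p}\Big)\right\rceil$$

iterations, whatever the value of $n$.

**Proof.** Set

$$f_k=A^{-1}F(x_k),\quad E_k=A^{-1}B_k-I,\quad Y_k=A^{-1}Z_k,\quad r_k=A^{-1}y_k-s_k.$$

Integrating $F'-A$ along segments of $\mathcal D$ gives

$$\|f_k-e_k\|\le\frac{\beta\gamma}2\|e_k\|^2,\qquad\|r_k\|\le\frac{\beta\gamma}2\big(\|e_k\|+\|e_{k+1}\|\big)\|s_k\|. \tag{10}$$

Equations (2) and (3) yield

$$(I+E_k)s_k=-f_k,\qquad f_{k+1}=-E_ks_k+r_k,\qquad E_{k+1}s_k=r_k, \tag{11}$$

$$E_{k+1}=E_k+\frac{f_{k+1}s_k^T}{\|s_k\|^2}-Y_k=E_k(I-P_k)-Y_k+\frac{r_ks_k^T}{\|s_k\|^2}. \tag{12}$$

Relations (10)–(12), and the two lemmas below, hold for any run that stays in $\mathcal D$. They do not use (5) or (6).

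*Linear convergence.* We use the bounded deterioration argument of [3]. Let $\xi_k=\lambda\|e_k\|$. Suppose that $\|E_j\|\le1/10$ and $\|e_j\|\le8^{-j}\|e_0\|$ for $j\le k$, which is true for $k=0$. For these $j$ we have $\|(I+E_j)^{-1}\|\le10/9$ and $\beta\gamma\|e_j\|\le1/50$. The identity $e_{j+1}=(I+E_j)^{-1}(E_je_j+e_j-f_j)$ and (10) give

$$\|e_{j+1}\|\le\tfrac{10}9\big(\tfrac1{10}+\tfrac1{100}\big)\|e_j\|\le\tfrac18\|e_j\|.$$

Thus $x_{j+1}\in\mathcal D$ and $\frac78\|e_j\|\le\|s_j\|\le\frac98\|e_j\|$.

The function $\tau(9/8)^\tau/(1-8^{-\tau})$ is increasing, and its value at $\tau=2$ is less than $3$. Hence (5) and (10) imply, for $j\le k$,

$$\sum_{l=j}^k\|Y_l\|\le\frac{3\beta\alpha}\tau\|e_j\|^\tau\le\frac{\xi_j^\tau}{50},\qquad\frac{\|r_j\|}{\|s_j\|}\le\frac9{800}\,\xi_j. \tag{13}$$

In particular $\sum_{j\le k}\|r_j\|/\|s_j\|\le9/700$. By (12),

$$\|E_{k+1}\|\le\tfrac1{20}+\tfrac1{50}+\tfrac9{700}<\tfrac1{10}.$$

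This closes the induction, so all these estimates hold for every $k$. They also give $\|s_{k+1}\|\le\|s_k\|/4$.

*Proof of (i).* The main work is in the next lemma. Its second and third steps are a quantitative version of Gay's idea [8, 9] that one dimension is gained every two iterations. Its fourth step uses the limited memory.

**Lemma 1.** *Let $N=4p+1$, $K\ge1$, $\delta\ge0$ and $0<\omega\le1$. Suppose that $s_k,\dots,s_{k+N}$ are nonzero, that*

$$\|E_j\|\le\delta,\qquad\|(I+E_j)^{-1}\|\le K\qquad(k\le j\le k+N),$$

*and that $\omega\|s_{j+1}\|\le\|s_j\|/4$ for $k\le j<k+N$. Put*

$$\rho=\sum_{j=k}^{k+N-1}\|Y_j\|,\qquad\eta=\rho+\max_{k\le j<k+N}\frac{\|r_j\|}{\|s_j\|},\qquad\theta=\max\{\tfrac12,4K\delta\}.$$

*Then*

$$\|s_{k+N}\|\le\omega^{-N}\theta^{2p}K\,(2\sqrt\rho+4\eta)\,\|s_k\|. \tag{14}$$

*Proof of Lemma 1.* The difference of any two matrices $E_i$ has rank at most $2p$. This is the only consequence of the limited memory that we need, so we may renumber the iterates and take $k=0$.

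Define

$$\hat s_i=\omega^is_i,\qquad\hat f_i=\omega^if_i,\qquad g_{li}=\frac{\hat s_l^T\hat s_i}{\|\hat s_l\|^2}.$$

Then $\|\hat s_{i+1}\|\le\|\hat s_i\|/4$, and so $\sum_{l<i}|g_{li}|\le1/3$.

Sum the first form of (12) from $j$ to $i-1$, apply the result to $s_i$, and use the first identity in (11). For $j\le i\le N$ we obtain

$$(I+E_j)\hat s_i=-\hat f_i-\frac1\omega\sum_{l=j}^{i-1}g_{li}\hat f_{l+1}+\zeta_{ji},\qquad\|\zeta_{ji}\|\le\eta\|\hat s_i\|, \tag{15}$$

where $\zeta_{ji}=\sum_{l=j}^{i-1}Y_l\hat s_i$. Using the second identity in (11) instead, we obtain for $j\le i<N$

$$\omega E_j\hat s_i=-\hat f_{i+1}-\sum_{l=j}^{i-1}g_{li}\hat f_{l+1}+\zeta'_{ji},\qquad\|\zeta'_{ji}\|\le\omega\eta\|\hat s_i\|, \tag{16}$$

where $\zeta'_{ji}=\omega(\zeta_{ji}+\omega^ir_i)$.

For $j+m\le N$, we measure the dependence of consecutive steps and of consecutive residuals by

$$\mu(j,m)=\min_{\|a\|_1=1}\Big\|\sum_{i=0}^ma_i\hat s_{j+i}\Big\|,\qquad\nu(j,m)=\min_{\|a\|_1=1}\Big\|\sum_{i=0}^ma_i\hat f_{j+i}\Big\|.$$

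For a matrix, $\|\cdot\|_1$ will denote the largest absolute column sum.

*Step 1: from residuals to steps.* We claim that

$$\mu(j,m)\le K\Big(\frac4{3\omega}\nu(j,m)+\eta\|\hat s_j\|\Big). \tag{17}$$

By (15),

$$(I+E_j)[\hat s_j,\dots,\hat s_{j+m}]=-[\hat f_j,\dots,\hat f_{j+m}]\,T+X.$$

Here $T$ is square with $\|T\|_1\le1+1/(3\omega)\le4/(3\omega)$, and each column of $X$ has norm at most $\eta\|\hat s_j\|$.

Let $a$ attain $\nu(j,m)$. There is a vector $b$ with $\|b\|_1=1$ and $Tb=ca$ for some scalar $c$. Indeed, normalize $T^{-1}a$ if $T$ is invertible, and take $b\in\ker T$ otherwise. In both cases $|c|=\|Tb\|_1\le\|T\|_1$. Applying the matrix identity to $b$ proves (17).

*Step 2: from steps to a shorter list of residuals.* For $m\ge1$ and $j+2m\le N$, we claim that

$$\nu(j+2,m-1)\le3\omega\big(\delta\mu(j,m)+\eta\|\hat s_j\|\big). \tag{18}$$

Let $a=(a_0,a')$ attain $\mu(j,m)$. The last identity in (11) gives $\|E_{j+1}\hat s_j\|\le\eta\|\hat s_j\|$. Together with (16), used with $j+1$ in place of $j$, this yields

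$$\omega E_{j+1}\sum_{i=0}^ma_i\hat s_{j+i}=-[\hat f_{j+2},\dots,\hat f_{j+m+1}]\,(I+\Gamma)a'+\zeta,$$

with $\|\Gamma\|_1\le1/3$ and $\|\zeta\|\le\omega\eta\|\hat s_j\|$.

If $\|a'\|_1\ge1/2$, then $\|(I+\Gamma)a'\|_1\ge1/3$, and (18) follows.

If $\|a'\|_1<1/2$, then

$$\mu(j,m)\ge|a_0|\,\|\hat s_j\|-\tfrac14\|a'\|_1\|\hat s_j\|\ge\tfrac38\|\hat s_j\|.$$

In this case (11) gives

$$\nu(j+2,m-1)\le\|\hat f_{j+2}\|\le\tfrac\omega4(\delta+\eta)\|\hat s_j\|\le\omega\Big(\tfrac23\delta\mu(j,m)+\tfrac14\eta\|\hat s_j\|\Big),$$

which again implies (18).

*Step 3: induction.* Combining (17) and (18), we get

$$\mu(j+2,m-1)\le\theta\mu(j,m)+5K\eta\|\hat s_j\|.$$

Put $M(j,m)=\mu(j,m)+12K\eta\|\hat s_j\|$. Since $\|\hat s_{j+2}\|\le\|\hat s_j\|/16$ and $\theta\ge1/2$,

$$M(j+2,m-1)\le\theta\mu(j,m)+6K\eta\|\hat s_j\|\le\theta M(j,m).$$

We iterate this $m$ times and use $\mu(i,0)=\|\hat s_i\|$. For $j+2m\le N$, the result is

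$$\|\hat s_{j+2m}\|\le\theta^m\big(\mu(j,m)+12K\eta\|\hat s_j\|\big). \tag{19}$$

*Step 4: the rank constraint.* Set

$$S=[\hat s_0,\dots,\hat s_{2p}],\qquad G=[\hat f_1,\dots,\hat f_{2p+1}],\qquad\Delta=\operatorname{diag}\big(\|\hat s_l\|^{-2}\big)_{l=0}^{2p}.$$

By (12),

$$\frac1\omega\,G\Delta S^T=\sum_{l=0}^{2p}\frac{f_{l+1}s_l^T}{\|s_l\|^2}=E_{2p+1}-E_0+\sum_{l=0}^{2p}Y_l.$$

Thus $G\Delta S^T$ lies within distance $\omega\rho$ of a matrix of rank at most $2p$. We deduce that

$$\mu(0,2p)\,\nu(1,2p)\le\omega\rho\,\|\hat s_0\|^2. \tag{20}$$

This is obvious if a factor on the left vanishes. Otherwise $S$ and $G$ have full column rank. Because $\|a\|\le\|a\|_1$, their smallest singular values are at least $\mu(0,2p)$ and $\nu(1,2p)$, respectively. The smallest diagonal entry of $\Delta$ is $\|\hat s_0\|^{-2}$. Thin QR factorizations of $S$ and $G$ show that $\sigma_{2p+1}(G\Delta S^T)$ is at least the product of these three numbers. This proves (20).

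By (20), either $\mu(0,2p)\le\sqrt\rho\,\|\hat s_0\|$ or $\nu(1,2p)\le\omega\sqrt\rho\,\|\hat s_0\|$. In the first case, (19) with $j=0$ gives

$$\|\hat s_N\|\le\tfrac14\|\hat s_{4p}\|\le\theta^{2p}\big(\tfrac14\sqrt\rho+3K\eta\big)\|\hat s_0\|.$$

In the second case, (17) and (19) with $j=1$ give

$$\|\hat s_N\|\le\theta^{2p}K\big(\tfrac43\sqrt\rho+\tfrac14\eta+3\eta\big)\|\hat s_0\|.$$

Both bounds imply (14), and Lemma 1 is proved.

We return to the theorem. Inequality (7) is trivial if $e_{k+N}=0$. Otherwise $s_k,\dots,s_{k+N}$ are nonzero, and Lemma 1 applies with $\omega=1$, $\delta=1/10$, $K=10/9$ and $\theta=1/2$. From (13), $\xi_k\le1$ and $\tau\le2$, we have

$$\rho\le\frac{\xi_k^\tau}{50},\qquad\eta\le\Big(\frac1{50}+\frac9{800}\Big)\xi_k^{\tau/2}=\frac{\xi_k^{\tau/2}}{32}.$$

Therefore

$$\xi_{k+N}\le\frac87\cdot\frac{10}9\cdot\frac98\Big(\frac2{\sqrt{50}}+\frac18\Big)4^{-p}\xi_k^{1+\tau/2}\le4^{-p}\xi_k^{1+\tau/2}.$$

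This is (7). Iterating it from $\xi_0\le1$, and using that $\xi_k$ is nonincreasing, gives (8).

*Proof of (ii).* We use the Frobenius norm argument of [3]. The rank constraint allows us to remove the dimension from it.

**Lemma 2.** *For every $J\ge1$,*

$$\sum_{k<J}\frac{\|E_ks_k\|^2}{\|s_k\|^2}\le p\|E_0\|^2+\sum_{k<J}\Big(p\big(2\|E_k\|+\|Y_k\|\big)\|Y_k\|+\frac{\|r_k\|^2}{\|s_k\|^2}\Big). \tag{21}$$

*Proof of Lemma 2.* Since $Y_k=Y_k(I-P_k)$, the second form of (12) gives

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\frac{\|E_ks_k\|^2}{\|s_k\|^2}-2\operatorname{tr}(E_k^TY_k)+\|Y_k\|_F^2+\frac{\|r_k\|^2}{\|s_k\|^2}.$$

As $\operatorname{rank}Y_k\le p$, we have $|\operatorname{tr}(E_k^TY_k)|\le p\|E_k\|\|Y_k\|$ and $\|Y_k\|_F^2\le p\|Y_k\|^2$.

The matrix $E_J-E_0=A^{-1}Q_J$ also has rank at most $p$. If $\varsigma_1,\dots,\varsigma_p$ are its largest singular values, then

$$\|E_0\|_F^2-\|E_J\|_F^2\le\sum_{i=1}^p\big(2\|E_0\|\varsigma_i-\varsigma_i^2\big)\le p\|E_0\|^2.$$

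Summation over $k<J$ proves Lemma 2.

Under the hypotheses of the theorem, the right side of (21) is at most

$$p\Big(\frac1{400}+\frac{11}{2500}\Big)+\Big(\frac9{700}\Big)^2\le\frac p{140}.$$

By (10), $\|f_{k+1}\|\ge0.99\,\|e_{k+1}\|$. Hence (11) gives

$$\frac{\|e_{k+1}\|}{\|e_k\|}\le\frac87\cdot\frac{\|E_ks_k\|+\|r_k\|}{\|s_k\|}.$$

The $\ell^2$ norm of this sequence of quotients is thus at most $\frac87\big(\sqrt{p/140}+9/700\big)\le\sqrt p/8$. This is the first inequality in (9). The second follows from the inequality of arithmetic and geometric means, as in [12]. □

With fixed memory, (5) is a hypothesis on the run, just as (4) is in [6]. It can be enforced by letting the memory grow, an idea due to Ziani and Guyomarc'h [7].

**Corollary 1.** *Replace step 2 of Algorithm 1 by any rule that removes only singular values of $Q_k$ not exceeding $\alpha\|s_k\|$, and enlarge the memory when necessary. Assume (CA) and the conditions of Theorem 1 on $x_0$ and $B_0$, with $\tau=1$. If $p\ge2$ bounds the ranks of $Q_0,\dots,Q_k$, then*

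$$\lambda\|e_k\|\le2^{-4p\left((3/2)^{\lfloor k/(4p+1)\rfloor}-1\right)}.$$

**Proof.** Condition (5) holds by construction. The proof of linear convergence does not involve $p$. The proof of (8) at index $k$ uses the rank bound only for $Q_0,\dots,Q_k$. □

Lemma 1 also applies when $B_0$ is far from $A$ and nothing is known about the truncation errors.

**Theorem 2.** *Let (CA) hold. Suppose that Algorithm 1 generates an infinite sequence in $\mathcal D$ that converges to $x_*$. Suppose also that*

$$\|A^{-1}B_k-I\|\le\delta,\qquad\|B_k^{-1}A\|\le K\qquad\text{for all }k,$$

*where $\delta\ge0$ and $K\ge1$ need not be small.*

*(i) There is a constant $C$, depending only on $p$, $\delta$ and $K$, such that for all large $k$*

$$\|e_{k+4p+1}\|\le C\Big(\max_{k\le j\le k+4p}\sqrt{\beta\|Z_j\|}+\beta\gamma\|e_k\|\Big)\|e_k\|. \tag{22}$$

*(ii) As $J\to\infty$,*

$$\frac1J\sum_{k<J}\frac{\|e_{k+1}\|}{\|e_k\|}\to0\qquad\text{if and only if}\qquad\frac1J\sum_{k<J}\|Z_k\|\to0.$$

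**Proof.** For large $k$ we have $\beta\gamma\|e_k\|\le1$. Then (10)–(12) give

$$\tfrac12\|e_k\|\le\|f_k\|\le\tfrac32\|e_k\|,\qquad\frac{\|f_k\|}{1+\delta}\le\|s_k\|\le K\|f_k\|,$$

$$\|r_k\|\le\|s_k\|,\qquad\|s_{k+1}\|\le K(1+\delta)\|s_k\|,\qquad\|Y_k\|\le2\delta+1.$$

(i) Lemma 1 applies with $\omega=1/(4K(1+\delta))$. Let $C'$ denote constants that depend only on $p$, $\delta$ and $K$. The bounds above show that $\rho\le C'\sqrt\rho$ and that $\|e_j\|\le C'\|e_k\|$ for $k\le j\le k+4p+1$. Hence $\eta\le C'(\sqrt\rho+\beta\gamma\|e_k\|)$, and (14) gives (22).

(ii) For large $k$, the quotients $\|e_{k+1}\|/\|e_k\|$ and $\phi_k=\|f_{k+1}\|/\|s_k\|$ differ by bounded factors. Suppose that the means of $\|Z_k\|$ tend to zero. The sequence $Y_k$ is bounded and $\|r_k\|/\|s_k\|\to0$. By (11) and (21), the means of $\phi_k^2$ tend to zero, and therefore so do those of $\phi_k$.

For the converse, (3) gives $Q_{k+1}(I-P_k)=(Q_k-R_k)(I-P_k)$. The ranges of $R_k$ and $Q_k-R_k$ are orthogonal, so

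$$\begin{aligned}\|Z_k\|_F^2&=\|Q_k(I-P_k)\|_F^2-\|Q_{k+1}(I-P_k)\|_F^2\\&=\|Q_k\|_F^2-\|Q_{k+1}\|_F^2+\frac{\|Q_{k+1}s_k\|^2-\|Q_ks_k\|^2}{\|s_k\|^2}.\end{aligned}$$

Since $(Q_{k+1}-Q_k)s_k=F(x_{k+1})$ and $Q_k$ is bounded, the last term is at most a constant times $\phi_k$. Summing and using $Q_0=0$, we get

$$\sum_{k<J}\|Z_k\|^2\le\text{const}\cdot\sum_{k<J}\phi_k.$$

The Cauchy–Schwarz inequality completes the proof. □

For the runs covered by Theorem 2, we record four consequences.

- Condition (4) gives R-order at least $(3/2)^{1/(4p+1)}$, even if $B_0$ is not close to $A$.
- The condition $Z_k\to0$ alone gives $(4p+1)$-step superlinear convergence.
- If the test $\sigma_{q+1}<\varepsilon\sigma_1$ succeeds at every reduction, then $\|Z_k\|\le\varepsilon\|Q_k\|$. The asymptotic contraction factor over $4p+1$ steps is then $O(\sqrt\varepsilon)$, with a constant depending on $p$, $\delta$, $K$ and the condition number of $A$.
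- The convergence cannot be q-superlinear unless $\|Z_k\|$ tends to zero in the mean.

## 3. A worst-case problem

We now show that the order in Theorem 1 has the correct dependence on $p$. The problem is constructed analytically, and no numerical computation is used.

**Theorem 3.** *Let $n\ge p\ge2$, $0\le\varepsilon<1$ and $\kappa=3^{1/(2p-2)}$. There are $F$, $x_0$, $B_0$ and $\alpha$ that satisfy the hypotheses of Theorem 1 with $\tau=1$, and a number $t\in(0,1)$, such that Algorithm 1 has $R_k=0$ for all $k$ and*

$$t^{\kappa^k}\le\|e_{k+p-1}\|\le2\,t^{\kappa^k}\qquad(k\ge0).$$

*In particular, (4) holds and the R-order is exactly $\kappa$.*

**Proof.** Let $d=p-1$. It suffices to work in $\mathbb R^d$. The remaining coordinates are handled by appending the identity to $F$ and to the initial matrix, and zeros to the initial point.

We first construct the iterates, indexed from $-d$, and then a function that generates them. Superscripts on vectors denote components. Let $z_1,\dots,z_d$ be the canonical basis, and set $z_{d+1}=z_1$. Let $H$ be the shift $Hx=(x^2,\dots,x^d,0)^T$.

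The numbers $\ell_i=(1+\kappa^{2i-2})/2$ satisfy

$$1=\ell_1<\dots<\ell_{d+1}=2,\qquad\kappa^2\ell_i+1-\kappa=\ell_{i+1}+\tfrac12(\kappa-1)^2. \tag{23}$$

Fix $b\in(0,1/40]$ with $1-2b>\varepsilon$. We choose $h\in(0,1)$ small, and then $t>0$ small in terms of $h$. In particular we require $32\,t^{(\kappa-1)^2/2}\le h$. Put $t_k=t^{\kappa^k}$. Then

$$\sum_{j\ge k}t_j^c\le2t_k^c\qquad\text{for every }c\ge\kappa-1.$$

*The iterates with $k\ge0$.* Let $\mathcal W$ be the set of sequences $(w_k)_{k\ge0}$ in $\mathbb R^d$ with $|w_k^i|\le h\,t_k^{\ell_{i+1}}$ for all $i$ and $k$. It is convex, and compact in the product topology. For $w\in\mathcal W$, define

$$x_k=\big(t_k,\ w_k^1/h,\dots,w_k^{d-1}/h\big)^T,\qquad s_k=x_{k+1}-x_k,$$

$$f_k=x_k-w_k^dz_d=(I+hH)x_k-w_k.$$

Then $|f_k^i|\le2t_k^{\ell_i}$. As $t\to0$, the vectors $x_k/t_k$, $f_k/t_k$ and $-s_k/t_k$ tend to $z_1$, uniformly in $k$ and $w$. We may thus assume that their norms lie in $[1/2,2]$ and that $\|x_{k+1}\|\le\|x_k\|/4$.

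Define

$$\Psi(w)_k=-\sum_{l\ge k}\sum_{j>l}\frac{s_j^Ts_l}{\|s_j\|^2}\,f_{j+1}.$$

By (23), the $i$-th component of this vector is bounded in absolute value by

$$8\sum_{l\ge k}t_l\sum_{j>l}t_j^{\kappa\ell_i-1}\le16\sum_{l\ge k}t_l^{\kappa^2\ell_i+1-\kappa}\le32\,t_k^{\ell_{i+1}+(\kappa-1)^2/2}\le h\,t_k^{\ell_{i+1}}.$$

So $\Psi$ maps $\mathcal W$ into itself. It is continuous because the series converge uniformly on $\mathcal W$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Let $w=\Psi(w)$, and set

$$B_k=I+hH-\sum_{j\ge k}\frac{f_{j+1}s_j^T}{\|s_j\|^2}.$$

Then $\|B_k-I\|\le h+8t^{\kappa-1}\le2h$. The fixed point equation gives

$$B_{k+1}s_k=(I+hH)s_k-(w_{k+1}-w_k)=f_{k+1}-f_k.$$

Consequently

$$B_ks_k=-f_k,\qquad B_{k+1}=B_k+\frac{f_{k+1}s_k^T}{\|s_k\|^2}. \tag{24}$$

*The iterates with $k<0$.* These $d$ initial steps will prevent the threshold $\varepsilon$ from removing any nonzero singular value. For $i=1,\dots,d$, let $s_{-i}=-tb^{-i}z_{i+1}$ and

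$$x_{-i}=x_{1-i}-s_{-i},\qquad f_{-i}=f_{1-i}-B_0s_{-i},\qquad B_{-i}=B_{1-i}-\frac{f_{1-i}s_{-i}^T}{\|s_{-i}\|^2}.$$

These steps are mutually orthogonal, so $B_{1-i}s_{-i}=B_0s_{-i}$. Hence (24) holds for all $k\ge-d$.

Let $h\to0$ with $b$ fixed. Both $x_{-i}/t$ and $f_{-i}/t$ tend to $\sum_{l=0}^ib^{-l}z_{l+1}$, whose norm lies in $[b^{-i},b^{-i}/(1-b)]$. It follows that, uniformly in $k\ge0$,

$$B_k-B_{-d}\to-V,\qquad V=\sum_{i=1}^d\sum_{l=0}^{i-1}b^{i-l}z_{l+1}z_{i+1}^T.$$

The terms with $i-l=1$ sum to $b$ times a permutation matrix. For each $j\ge2$, the terms with $i-l=j$ sum to a matrix of norm at most $b^j$. All singular values of $V$ therefore lie in

$$\Big[\frac{b(1-2b)}{1-b},\ \frac b{1-b}\Big].$$

For $-d\le k<0$, the limit of $B_k-I$ is $V$ with some columns possibly replaced by zero. For small $h$ we conclude that

$$\|B_k-I\|\le\tfrac1{20},\qquad\|x_{k+1}\|\le\tfrac14\|x_k\|\qquad(k\ge-d),$$

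$$\sigma_d(B_k-B_{-d})>\varepsilon\,\sigma_1(B_k-B_{-d})\qquad(k\ge0). \tag{25}$$

For $k\ge0$ we have $\|f_k-x_k\|\le ht_k^2\le h\|x_k\|^2$. For $k<0$ we have $\|x_k\|\ge t$ and

$$f_k-x_k=(f_0-x_0)+(B_0-I)(x_k-x_0).$$

Thus $\|f_k-x_k\|\le C_1h\|x_k\|^2/t$ for all $k\ge-d$. Here and below, the constants $C_i$ do not depend on $h$ or $t$.

*The function.* Let $\chi$ be a smooth function supported in the ball of radius $1/2$ about $0$, with $\chi(0)=1$. Define

$$F(x)=x+\sum_{k\ge-d}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)(f_k-x_k).$$

The terms of the sum have disjoint supports, so $F(x_k)=f_k$. On its support, each term is bounded by $C_2h\|x\|^2/t$ and its derivative by $C_2h\|x\|/t$. Hence (CA) holds on $\mathbb R^d$ with $x_*=0$, $A=I$ and $\gamma=C_2h/t$. Moreover $\gamma\|x_{-d}\|\le C_3h$. With $\alpha=\gamma/3$ and $h$ small, the pair $(x_{-d},B_{-d})$ satisfies (6).

Start Algorithm 1 from this pair. By (24), it reproduces our sequence as long as nothing is removed. Reductions occur only after $p=d+1$ updates, hence at indices where (25) holds. At these indices $\sigma_{p-1}>\varepsilon\sigma_1$ and $\sigma_p=0$, so $q=p-1$ and $R_k=0$. By induction, the whole sequence is reproduced. Finally $t_k\le\|x_k\|\le2t_k$ for $k\ge0$, and shifting the indices by $d$ gives the statement. □

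Let $\kappa_p$ be the infimum of the R-orders of Algorithm 1 over all dimensions and all runs that satisfy (4) and the other hypotheses of Theorem 1 with $\tau=1$. For each fixed $\varepsilon\in[0,1)$, Theorems 1 and 3 give

$$(3/2)^{1/(4p+1)}\le\kappa_p\le3^{1/(2p-2)}.$$

In particular $\kappa_p=1+\Theta(1/p)$.

## 4. Conclusion

Under the hypotheses used in [6] to prove local superlinear convergence, the BRR and DBRR methods converge doubly exponentially. Their guaranteed order depends on the memory $p$ and not on the dimension $n$, and its worst-case value is $1+\Theta(1/p)$. The local result extends to the weaker condition (5), and to a variable memory rule that enforces (4). For convergent runs with bounded matrices and inverses, the error quotients tend to zero in the mean exactly when the truncation errors $Z_k$ do.

Two questions remain open here. Our bounds on $\log\kappa_p$ differ by a factor of about $5.4$ for large $p$, and we have not determined the exact constant. We have also not characterized the problems on which a fixed memory satisfies (5).
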